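\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\amse}{\mathrm{AMSE}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{An Elementary Proof of the Mean-Squared Error Comparison\\ for Double Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Weng, Gupta, He, Ying and Srikant. When the step size of Double Q-learning is doubled, the average of its estimators has the same asymptotic mean-squared error as Q-learning, and a single estimator does no better. We show that, on a common trajectory, the average and the Q-learning iterate are to leading order the same weighted sum of temporal-difference errors, while a single estimator carries an additional orthogonal term. The only fact about Markov chains that we use is geometric mixing. No Lyapunov equation, Poisson equation or central limit theorem is needed, and one argument covers both the linearized recursions and the original algorithms.
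\end{abstract}

\section{Introduction}

Double Q-learning \cite{Hasselt} counters the maximization bias of Q-learning \cite{Watkins} by keeping two estimators and tossing a coin at each step to decide which one to update. Each estimator is then updated half as often, so it is natural to double the step size. Weng, Gupta, He, Ying and Srikant \cite[Theorem 2]{Weng} determined the effect of doing so. Each estimator has at least the asymptotic mean-squared error of Q-learning, and averaging the two removes the excess exactly.

Their proof compares two Lyapunov equations for asymptotic covariance matrices. The analytic work lies in a theorem of Chen, Devraj, Bu\v{s}i\'c and Meyn \cite{Chen} on linear stochastic approximation, which supplies these equations. That theorem is proved by solving Poisson equations, splitting the error into martingale and telescoping parts, and coupling the recursion with one that has a constant matrix. To pass from the linearized recursions to the algorithms themselves, \cite[Appendix A]{Weng} also invokes a central limit theorem for nonlinear stochastic approximation \cite{BMP}. Schmitt-F\"orster and Sutter \cite{Sutter} follow the same route for a variant with several estimators. We know of no proof by another route.

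In this paper, we compare the iterates themselves. Several of the ideas involved are known. Representing a stochastic approximation by a weighted sum of its noise goes back, in almost-sure form, to Kersting \cite{Kersting} and Ruppert \cite{Ruppert}. That the fluctuations of the random matrix are negligible in mean square is \cite[Theorem 2.7]{Chen}. We prove this directly, by setting the slow motion of the iterates against the fast mixing of the chain, in the spirit of \cite{Bhandari,SrikantYing}. The difference of the two estimators is studied in \cite{Hasselt,Xiong}, and our sum and difference coordinates are the pathwise form of the addition and subtraction of covariance blocks in \cite{Weng}. None of these results is assumed below.

The paper makes two contributions.

\textbf{(1) A Simpler Proof:} We unroll one linear recursion and bound the error by expanding a square (Theorem~\ref{thm:lsa}). The comparison, including the existence of the limits, then follows from a change of coordinates and Pythagoras' theorem. The same estimate takes the place of the central limit theorem for the nonlinear algorithms (Appendix~\ref{app:lin}).

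\textbf{(2) Sharper Conclusions:} The proof shows that the averaged estimator lies within $o(n^{-1/2})$ of the Q-learning iterate in $L^2$. It also expresses the excess error of a single estimator as an integral, from which \cite[Theorem 4]{Weng} can be read off (Appendix~\ref{app:gap}).

\section{Q-learning and Double Q-learning}

The setting is that of \cite{Weng}. A finite Markov decision process has reward function $R$ and discount factor $\gamma\in[0,1)$. Each state-action pair $x$ has a feature vector $\phi(x)\in\mathbb R^d$; standard basis vectors give the tabular case. Under a fixed behavioral policy, the state-action pairs $X_1,X_2,\dots$ form an irreducible aperiodic Markov chain with an arbitrary initial law. Let $S_n$ be the state at time $n$, and put $Z_n=(X_n,S_{n+1})$.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\xi\|=(\E|\xi|^2)^{1/2}$. A bar denotes a stationary mean. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

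\subsection{Q-learning}

Let $\pi_\theta(s)$ maximize $\phi(s,a)^\top\theta$ over $a$, with a fixed rule for ties. For $z=(x,s')$, set
\[
T(z;\theta,\theta')=\phi(x)\Big(R(x)+\gamma\,\phi(s',\pi_\theta(s'))^\top\theta'-\phi(x)^\top\theta\Big).
\]
Q-learning with step size $\alpha_n$ is the recursion
\begin{equation}\label{eq:Q}
\theta_{n+1}=\theta_n+\alpha_nT(Z_n;\theta_n,\theta_n).
\end{equation}

\subsection{Double Q-learning}

Given independent fair coins $\beta_n\in\{0,1\}$, Double Q-learning with step size $\delta_n$ is
\begin{equation}\label{eq:DQ}
\begin{aligned}
\theta^A_{n+1}&=\theta^A_n+\beta_n\delta_n\,T(Z_n;\theta^A_n,\theta^B_n),\\
\theta^B_{n+1}&=\theta^B_n+(1-\beta_n)\delta_n\,T(Z_n;\theta^B_n,\theta^A_n).
\end{aligned}
\end{equation}
We run both algorithms on the same trajectory, which changes neither mean-squared error. The initial values $\theta_1,\theta_1^A,\theta_1^B$ are square-integrable and need not be equal. The triple of initial values, the trajectory and the coins are mutually independent.

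\subsection{Linear Stochastic Approximation}

Let $\theta^*$ be the common limit of the algorithms, and let $\pi^*=\pi_{\theta^*}$. Following \cite{Devraj}, the comparison in \cite{Weng} is made for the \emph{linearized recursions}, in which the greedy policy is frozen at $\pi^*$. These are \eqref{eq:Q} and \eqref{eq:DQ} with $T$ replaced by
\[
L(z;\theta,\theta')=b(z)-A_1(z)(\theta-\theta^*)+A_2(z)(\theta'-\theta^*),
\]
where
\[
b(z)=T(z;\theta^*,\theta^*),\qquad A_1(z)=\phi(x)\phi(x)^\top,\qquad A_2(z)=\gamma\,\phi(x)\phi(s',\pi^*(s'))^\top .
\]
Put $A_\pm=-A_1\pm A_2$. The hypothesis that both algorithms converge is used in \cite{Weng} in the following form, which we adopt.

\begin{assumption}\label{as:stable}
We have $\bar b=0$, and the matrices $\bar A_+$ and $\bar A_D=\begin{pmatrix}-\bar A_1&\bar A_2\\ \bar A_2&-\bar A_1\end{pmatrix}$ are Hurwitz.
\end{assumption}

The matrix $\bar A_D$ sends $(y,\pm y)$ to $(\bar A_\pm y,\pm\bar A_\pm y)$, so its eigenvalues are those of $\bar A_+$ together with those of $\bar A_-$. Let $-\kappa<0$ be their largest real part.

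\section{Main Results}

We first solve a general linear recursion to leading order, and then apply the solution to both algorithms.

\subsection{Preliminaries}

Let $\sigma_n=2\beta_n-1\in\{\pm1\}$ and $Y_n=(Z_n,\sigma_n)$. Let $\F_n$ be generated by the initial values and $Y_1,\dots,Y_n$. On its set of possible values, $Y_n$ is a finite irreducible aperiodic chain. Hence there is $\lambda\in(0,1)$ such that, for every function $h$,
\begin{equation}\label{eq:mix}
\big|\E[h(Y_k)\mid\F_j]-\bar h\big|\le C\lambda^{k-j},\qquad 1\le j\le k.
\end{equation}
Here and below, $C$ is a constant that may change from line to line but does not depend on any time index. For a matrix $N$ and $t>0$, we write $t^N=e^{N\log t}$.

\begin{theorem}\label{thm:lsa}
Consider the recursion
\begin{equation}\label{eq:lsa}
\xi_{n+1}=\xi_n+\frac1n\big(M(Y_n)\xi_n+f(Y_n)+r_n\big),
\end{equation}
where $\xi_1\in L^2(\F_1)$, $r_n\in L^2(\F_n)$ and $\|r_n\|=o(n^{-1/2})$. Suppose that $\bar f=0$ and that $\frac12I+\bar M$ is Hurwitz. Put
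\[
G_n=\frac1{\sqrt n}\sum_{k=1}^n(n/k)^{I+\bar M}f(Y_k).
\]
Then \textup{(a)} $\|G_n\|$ has a finite limit, and \textup{(b)} $\|\sqrt n\,\xi_{n+1}-G_n\|\to0$.
\end{theorem}

The remainder $r_n$ is needed only in Appendix~\ref{app:lin}.

\paragraph{Proof of Theorem~\ref{thm:lsa}:}
Write $N=I+\bar M$ and $f_k=f(Y_k)$. The eigenvalues of $N$ have real part less than $\frac12$, so we can fix $\rho\in(\frac14,\frac12)$ with $|t^N|\le Ct^\rho$ for all $t\ge1$.

(a) Expand the square and group the terms by their lag $\ell$. With $k=\lceil nt\rceil$,
\[
\|G_n\|^2=\sum_{\ell\ge0}(2-\mathbf 1_{\ell=0})\int_0^1\mathbf 1_{k+\ell\le n}\;
\E\Big\langle\big(\tfrac nk\big)^Nf_k,\ \big(\tfrac n{k+\ell}\big)^Nf_{k+\ell}\Big\rangle\,dt .
\]
For fixed $\ell$ and $t\in(0,1)$ the integrand converges, because both weights tend to $t^{-N}$ and the law of $(Y_k,Y_{k+\ell})$ converges. By \eqref{eq:mix}, the integrand is at most $C\lambda^\ell t^{-2\rho}$ in absolute value. Since $2\rho<1$, dominated convergence proves (a).

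(b) Put $z_n=n\xi_{n+1}$ and $w_n=(M(Y_n)-\bar M)\xi_n$. For $n\ge2$, multiplying \eqref{eq:lsa} by $n$ gives
\[
z_n=\Big(I+\frac N{n-1}\Big)z_{n-1}+f_n+w_n+r_n=\Big(\frac n{n-1}\Big)^Nz_{n-1}+f_n+w_n+\eta_n .
\]
The two matrices differ by $O(n^{-2})$, so $\|\eta_n\|\le\|r_n\|+C\|\xi_n\|/n$. Unrolling the recursion,
\begin{equation}\label{eq:unroll}
z_n-\sqrt n\,G_n=n^N(z_1-f_1)+\sum_{k=2}^n(n/k)^N\eta_k+\sum_{k=2}^n(n/k)^Nw_k .
\end{equation}
Let $m_n=1+\max_{k\le n}\sqrt k\,\|\xi_k\|$, which is finite by induction. The first two terms on the right of \eqref{eq:unroll} have norm at most
\[
Cn^\rho\Big(1+\sum_{k\le n}k^{-\rho}\big(\|r_k\|+m_nk^{-3/2}\big)\Big)\le Cm_nn^\rho+o(\sqrt n).
\]

For the third term, take $j\le k\le n$ and write $\xi_k=\xi_j+\sum_{i=j}^{k-1}(\xi_{i+1}-\xi_i)$. By \eqref{eq:lsa}, the increment $\xi_{i+1}-\xi_i$ is $\F_i$-measurable and has norm at most $Cm_n/i$. Condition its contribution to $w_k$ first on $\F_i$, and apply \eqref{eq:mix} to $M$. This yields
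\[
\big\|\E[w_k\mid\F_j]\big\|\le Cm_n\Big(\lambda^{k-j}+\sum_{i=j}^{k-1}\frac{\lambda^{k-i}}i\Big)\le Cm_n\Big(\lambda^{k-j}+\frac1k\Big),
\]
where the last step uses $k/i\le1+k-i$. Also, $w_j$ is $\F_j$-measurable and $\|w_j\|\le Cm_nj^{-1/2}$. Expanding the square and using the Cauchy--Schwarz inequality,
\begin{align*}
\Big\|\sum_{k=2}^n(n/k)^Nw_k\Big\|^2
&\le Cm_n^2n^{2\rho}\sum_{j\ge1}j^{-\rho-1/2}\sum_{k\ge j}k^{-\rho}\Big(\lambda^{k-j}+\frac1k\Big)\\
&\le Cm_n^2n^{2\rho}\sum_{j\ge1}j^{-2\rho-1/2}.
\end{align*}
The last series converges because $\rho>\frac14$. Dividing \eqref{eq:unroll} by $\sqrt n$, we obtain
\begin{equation}\label{eq:boot}
\|\sqrt n\,\xi_{n+1}-G_n\|\le Cm_nn^{\rho-1/2}+o(1).
\end{equation}
By (a) and \eqref{eq:boot}, there is a constant $K$ such that $1+\sqrt{n+1}\,\|\xi_{n+1}\|\le K+m_n/2$ for all large $n$. For such $n$ we have $m_{n+1}\le\max(m_n,2K)$. Thus $m_n$ is bounded, and \eqref{eq:boot} proves (b). \hfill\qedsymbol

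\subsection{Comparison of Q-learning and Double Q-learning}

For a sequence of estimators $\vartheta_n$, let $\amse(\vartheta)=\lim_{n\to\infty}n\,\E|\vartheta_n-\theta^*|^2$. The two numbered statements below are \cite[Theorem 2]{Weng}.

\begin{theorem}\label{thm:main}
Consider the linearized recursions under Assumption~\ref{as:stable}, with $\alpha_n=g/n$, $\delta_n=2g/n$ and $g>1/(2\kappa)$. The following limits exist, are finite, and satisfy
\begin{enumerate}
\item $\amse(\theta^A)\ge\amse(\theta)$;
\item $\amse\big(\frac{\theta^A+\theta^B}2\big)=\amse(\theta)$.
\end{enumerate}
Moreover, $\big\|\frac12(\theta^A_n+\theta^B_n)-\theta_n\big\|=o(n^{-1/2})$.
\end{theorem}

\textbf{Remark 1.} The threshold chosen in \cite{Weng} is $g_0=1/\kappa$, so every $g$ treated there is covered. The argument of \cite{Weng} would also permit the threshold $1/(2\kappa)$.

\medskip
\textbf{Remark 2.} When $\theta_1^A=\theta_1^B=\theta_1$, the first inequality holds at every finite time. Indeed, $L$ is affine, and $\beta_n$ is independent of the trajectory, the initial value and the earlier coins. Averaging the linearized form of \eqref{eq:DQ} over the coins therefore replaces both $\beta_n\delta_n$ and $(1-\beta_n)\delta_n$ by $\alpha_n$. By induction, $\theta_n^A$ and $\theta_n^B$ both have conditional mean $\theta_n$ given the trajectory and the initial value. Jensen's inequality then gives $\|\theta_n^A-\theta^*\|\ge\|\theta_n-\theta^*\|$. The proof below does not use this remark.

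\paragraph{Proof of Theorem~\ref{thm:main}:}
Put
\[
e_n=\theta_n-\theta^*,\qquad u_n=\frac{\theta_n^A+\theta_n^B}2-\theta^*,\qquad v_n=\frac{\theta_n^A-\theta_n^B}2 .
\]
With $b$ and $A_\pm$ evaluated at $Z_n$, the increments of $\theta_n^A$ and $\theta_n^B$ are $\frac gn(1\pm\sigma_n)(b+A_+u_n\pm A_-v_n)$, the upper signs belonging to $\theta^A_n$. Taking their half-sum and half-difference, we can write the two algorithms as
\begin{align}
e_{n+1}&=e_n+\frac gn\,(A_+e_n+b),\label{eq:e}\\
\begin{pmatrix}u_{n+1}\\v_{n+1}\end{pmatrix}
&=\begin{pmatrix}u_n\\v_n\end{pmatrix}
+\frac gn\left[\begin{pmatrix}A_+&\sigma_nA_-\\ \sigma_nA_+&A_-\end{pmatrix}\begin{pmatrix}u_n\\v_n\end{pmatrix}
+\begin{pmatrix}b\\ \sigma_nb\end{pmatrix}\right].\label{eq:uv}
\end{align}
Both have the form \eqref{eq:lsa} with $r_n=0$ and $\bar f=0$. Since the signs have mean zero, $\bar M$ equals $g\bar A_+$ in \eqref{eq:e} and $\mathrm{diag}(g\bar A_+,g\bar A_-)$ in \eqref{eq:uv}. In both cases $\frac12I+\bar M$ is Hurwitz, because $g\kappa>\frac12$. Theorem~\ref{thm:lsa}(b) gives, in $L^2$,
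\[
\sqrt n\,e_{n+1}=W_n+o(1),\qquad \sqrt n\,u_{n+1}=W_n+o(1),\qquad \sqrt n\,v_{n+1}=V_n+o(1),
\]
where
\[
W_n=\frac g{\sqrt n}\sum_{k=1}^n(n/k)^{I+g\bar A_+}b(Z_k),\qquad
V_n=\frac g{\sqrt n}\sum_{k=1}^n(n/k)^{I+g\bar A_-}\sigma_kb(Z_k).
\]
By Theorem~\ref{thm:lsa}(a), both $\|W_n\|$ and $\|V_n\|$ have finite limits. The same sum $W_n$ appears for $e$ and for $u$, which proves the second statement and the final assertion.

The sum $W_n$ is a function of the trajectory, and $V_n$ has mean zero given the trajectory, so they are orthogonal in $L^2$. Since $\theta_n^A-\theta^*=u_n+v_n$, we conclude that
\begin{equation}\label{eq:pyth}
\amse(\theta^A)=\lim_{n\to\infty}\|W_n+V_n\|^2=\amse(\theta)+\lim_{n\to\infty}\|V_n\|^2 .
\end{equation}
This proves the first statement. \hfill\qedsymbol

\section{Conclusion}

With a doubled step size, the rescaled errors of the two Double Q-learning estimators are to leading order $W_n+V_n$ and $W_n-V_n$. Here $W_n$ is the leading term for Q-learning and $V_n$ is noise created by the coins. A single estimator retains $V_n$, and averaging cancels it. As in \cite{Weng}, stability is a hypothesis, and so is uniform integrability when the algorithms are not linearized.

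\appendix

\section{Linearization Results}\label{app:lin}

We now treat the original algorithms \eqref{eq:Q} and \eqref{eq:DQ}, with $\alpha_n=g/n$ and $\delta_n=2g/n$. Their mean ODEs are
\[
\dot\theta=g\bar T(\theta,\theta)\qquad\text{and}\qquad
(\dot\theta^A,\dot\theta^B)=g\big(\bar T(\theta^A,\theta^B),\,\bar T(\theta^B,\theta^A)\big).
\]
The following hypotheses are Assumptions 4--6 of \cite{Weng}.

\begin{assumption}\label{as:nonlinear}
\textup{(i)} Each ODE has a globally asymptotically stable equilibrium, and $\theta^*$ is that of the first.
\textup{(ii)} In every state, the greedy action for $\theta^*$ is unique.
\textup{(iii)} The sequences $n|\theta_n-\theta^*|^2$, $n|\theta^A_n-\theta^*|^2$ and $n|\theta^B_n-\theta^*|^2$ are uniformly integrable.
\end{assumption}

\begin{theorem}\label{thm:nonlinear}
Under Assumption~\ref{as:nonlinear}, Assumption~\ref{as:stable} holds. If also $g>1/(2\kappa)$, then all conclusions of Theorem~\ref{thm:main}, as well as \eqref{eq:pyth}, hold for the original algorithms.
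\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:nonlinear}:}
By (ii), finitely many strict inequalities determine $\pi^*$. Hence $\pi_\theta=\pi^*$ for $\theta$ near $\theta^*$, as observed in \cite{Weng}, and for such $\theta$ we have $T(z;\theta,\theta')=L(z;\theta,\theta')$. By (i), $\bar b=\bar T(\theta^*,\theta^*)=0$. Thus $(\theta^*,\theta^*)$ is an equilibrium of the second ODE, and it must be the globally stable one. Near their equilibria the ODEs are linear, with matrices $g\bar A_+$ and $g\bar A_D$. Asymptotic stability forces these matrices to be Hurwitz, which gives Assumption~\ref{as:stable}.

Let $\xi_n$ be either $e_n$ or $(u_n,v_n)$. It is square-integrable, because $T$ grows at most linearly. It satisfies \eqref{eq:lsa} with the same $M$ and $f$ as before, and with an $\F_n$-measurable remainder $r_n$ coming from $T-L$. We always have $|r_n|\le C(1+|\xi_n|)$, and there is $\varepsilon>0$ such that $r_n=0$ when $|\xi_n|\le\varepsilon$. So $|r_n|\le C|\xi_n|\mathbf 1_{|\xi_n|>\varepsilon}$. By (iii), $n|\xi_n|^2$ is uniformly integrable, and therefore
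\[
n\|r_n\|^2\le C\,\E\big[n|\xi_n|^2\,\mathbf 1_{n|\xi_n|^2>n\varepsilon^2}\big]\longrightarrow0 .
\]
Theorem~\ref{thm:lsa} applies, and the rest of the proof of Theorem~\ref{thm:main} is unchanged. \hfill\qedsymbol

\section{An Exact Formula for the Excess Mean-Squared Error}\label{app:gap}

Evaluating the limit in \eqref{eq:pyth} recovers \cite[Theorem 4]{Weng}, which says that the excess error of one estimator grows at least linearly in $g$. Let $Z_\infty$ have the stationary law of $Z_n$.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:nonlinear}, with $g>1/(2\kappa)$,
\[
\amse(\theta^A)-\amse(\theta)=g\int_0^\infty e^{s/g}\,\big\|e^{s\bar A_-}b(Z_\infty)\big\|^2\,ds\ \ge\ c_0g,
\]
where $c_0=\int_0^\infty\|e^{s\bar A_-}b(Z_\infty)\|^2\,ds$. This constant does not depend on $g$, and it is positive unless $b(Z_\infty)=0$ almost surely.
\end{theorem}

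\paragraph{Proof of Theorem~\ref{thm:gap}:}
Apply the computation in the proof of Theorem~\ref{thm:lsa}(a) to $V_n$. The independent signs remove every lag $\ell\ge1$, which leaves
\[
\lim_{n\to\infty}\|V_n\|^2=g^2\int_0^1\big\|t^{-I-g\bar A_-}b(Z_\infty)\big\|^2\,dt .
\]
Substituting $t=e^{-s/g}$ and using \eqref{eq:pyth} gives the equality. The inequality follows from $e^{s/g}\ge1$. The claim about positivity holds because $e^{s\bar A_-}$ is invertible. \hfill\qedsymbol

\end{document}
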